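# The Exact Worst-Case Rate of Minimization along Geodesics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider smooth functions whose Hessian lies between two constants $0<m<M$ on a complete Riemannian manifold of dimension at least three, with no bound on the curvature. We determine exactly what can be guaranteed by a deterministic method which moves along geodesics, learns the metric only along the arcs it has followed, fixes each stepsize beforehand or by an exact search, and never retraces an arc. For every $N$, the best guaranteed reduction of the gradient norm in $N$ steps is $[(M-m)/(M+m)]^N$, the value given by steepest descent with a constant stepsize. The lower bound covers stepsize schedules, momentum, Newton's method, and conjugate gradient and quasi-Newton methods with exact searches. If the steps are bounded and subject to an arbitrarily small adversarial rounding, a single problem imposes the same bound on all rules for choosing them, including randomized rules and backtracking.

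**Key Words.** Riemannian optimization, geodesic convexity, steepest descent, quasi-Newton methods, lower bounds, rate of convergence.

## 1. Introduction

This paper is concerned with the limits of the program, begun by Luenberger (Ref. 1) and developed by Gabay (Ref. 2), of solving

$$\min\{f(x)\mid x\in C\} \tag{1}$$

on a manifold $C$ by the methods of unconstrained minimization, with the geodesics of a Riemannian metric $\gamma$ in place of straight lines. We assume that the Hessian form satisfies

$$m\|v\|^2\le Hf(x)(v,v)\le M\|v\|^2,\qquad x\in C,\ v\in T_x, \tag{2}$$

and we write

$$\kappa=M/m,\qquad \rho=(M-m)/(M+m).$$

The basic estimate of that program (Ref. 2, Theorem 4.4) bounds by $\rho^2$ the asymptotic convergence ratio, in function values, of steepest descent along geodesics. It holds for every metric, and the curvature does not appear in it. Ref. 2 then introduces Newton and quasi-Newton methods along geodesics, which are faster in an unspecified neighborhood of the solution. We ask how much of this advantage can be guaranteed from the constants $m$ and $M$ alone.

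In Euclidean space, a great deal can be guaranteed. Momentum reduces the number of iterations from the order of $\kappa$ to the order of $\sqrt\kappa$, and the optimal rate in high dimension is known exactly (Refs. 3–5). Even a suitable schedule of stepsizes improves the exponent of $\kappa$ (Ref. 6). Riemannian versions of these results have been obtained under additional assumptions on the curvature or the objective (Refs. 7–9).

Some such assumption is necessary. Building on Hamilton and Moitra (Ref. 10), Criscitiello and Boumal (Refs. 11, 12) showed that, on a hyperbolic ball of radius proportional to $\kappa$, every deterministic first-order algorithm needs on the order of $\kappa/\log\kappa$ evaluations to reduce the distance to the solution by a fixed factor. Related obstructions are known for higher-order methods (Ref. 13) and for Lipschitz objectives (Refs. 14, 15). These results concern orders of magnitude, and they do not decide whether $\rho$ itself can be improved.

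We show that it cannot, within a wide class of methods along geodesics. The methods are deterministic. They may use derivatives of all orders along the arcs already followed, and may restart from any earlier iterate. They fix each stepsize beforehand or by an exact search, and they do not retrace an arc. In every dimension $d\ge3$, and for every $\kappa>1$ and $N\ge1$, we prove that

$$\inf_{\text{methods}}\ \sup_{\text{problems}}\ \min_{k\le N}\frac{\|\nabla f(x^k)\|}{\|\nabla f(x^0)\|}=\rho^N. \tag{3}$$

Our model differs from that of Refs. 10–12, where the manifold is known and any point may be queried. Here, as in Refs. 1 and 2, new points are reached by following geodesics. Neither result contains the other.

The proof rests on a geometric observation. Suppose that a curve is transversal to the gradient and that its acceleration is orthogonal to the gradient. It then becomes a geodesic after a change of metric which preserves the gradient field exactly and the Hessian as closely as we wish. The lower bound is thereby reduced to a problem on plane polygons, which has an explicit solution.

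Section 2 defines the problems and the methods, and recalls the upper bound. Section 3 describes the change of metric. Section 4 constructs the curves to which it is applied. Section 5 proves (3) and applies it to the classical methods. In Section 6, we show that the restrictions on the method can be dropped when its steps are bounded and executed with a positive tolerance.

## 2. Methods along Geodesics

**2.1. Problems.** Fix $d\ge3$ and $0<m<M$. Smooth means $\mathscr C^\infty$. A *problem* consists of a connected smooth $d$-dimensional manifold $C$, a complete smooth metric $\gamma$, a smooth function $f$ satisfying (2), and a noncritical starting point $x^0$.

The function $f$ has a unique critical point $x^*$, which is its minimizer; let $f^*=f(x^*)$. We consider three measures of error,

$$e_1(x)=\|\nabla f(x)\|,\qquad e_2(x)=(f(x)-f^*)^{1/2},\qquad e_3(x)=\operatorname{dist}(x,x^*).$$

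Integration of (2) along geodesics gives the standard inequalities

$$me_3\le e_1\le Me_3,\qquad 2me_2^2\le e_1^2\le 2Me_2^2,\qquad me_3^2\le2e_2^2. \tag{4}$$

**2.2. Methods.** Having produced $x^0,\dots,x^k$, a *geodesic method* selects an index $j\le k$, a unit vector $v\in T_{x^j}$, and one of two instructions:

(a) a *prescribed stepsize* $T>0$;

(b) an *exact search*, allowed when $v$ is a descent direction, in which case $T$ is the minimizer of $t\mapsto f(\exp_{x^j}(tv))$.

It follows the arc $\exp_{x^j}(tv)$, $0\le t\le T$, to its end $x^{k+1}$. The *generation* of an iterate is defined by $\ell_0=0$ and $\ell_{k+1}=\ell_j+1$, so that $\ell_k\le k$.

The selection is deterministic and *local in the metric*, in the following sense. Suppose that two problems differ only in their metrics, that their first $k$ iterations agree, and that the metrics coincide near $x^0$ and near the $k$ arcs followed. Then the next selection is the same for both problems.

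The method may therefore use $m$, $M$, $N$, parallel translation along the known arcs, and all covariant derivatives of $f$ and of the curvature at every point of these arcs. Its memory and its computations are not limited.

We say that the method *retraces* when $v$ is a direction in which an earlier arc, traversed in either sense, leaves $x^j$. Thus, trying a second stepsize in exactly the same direction is retracing.

**2.3. Upper Bound.** The following estimate is classical in $\mathbb R^d$. Its proof on a manifold uses the averaged Hessian of Ref. 2, Section 4.5.

**Proposition 2.1.** If $p\in T_x$ and $\|p+2\nabla f(x)/(M+m)\|\le\tau$, then

$$\|\nabla f(\exp_xp)\|\le\rho\|\nabla f(x)\|+M\tau. \tag{5}$$

**Proof.** The parallel translate of $\nabla f(\exp_xp)$ back to $x$ equals $\nabla f(x)+\bar Fp$, where $\bar F$ is the average of the translated Hessian operators along the arc. The operator $\bar F$ is self-adjoint with spectrum in $[m,M]$. Hence $\|\bar F\|\le M$ and $\|I-2\bar F/(M+m)\|\le\rho$. □

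Steepest descent with the constant coefficient $2/(M+m)$ thus multiplies $e_1$ by at most $\rho^N$ in $N$ steps. By (4), it multiplies $e_2$ and $e_3$ by at most $\kappa\rho^N$.

## 3. Steering a Geodesic

Fix $\lambda>1$. For $z=(a,y)\in\mathbb R\times\mathbb R^{d-1}$, let

$$q(z)=\tfrac12(a^2+\lambda|y|^2),\qquad X(z)=Az=(a,\lambda y).$$

Here $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. Symmetric bilinear forms are identified with matrices and measured in the spectral norm. For $z\ne0$, let $\Pi(z)$ be the orthogonal projector onto $X(z)^\perp$.

A *steered arc* is a smooth injective curve $\zeta:[0,T]\to\mathbb R^d\setminus\{0\}$, with $|\dot\zeta|=1$, for which there is a compact interval $S\subset(0,T)$ such that $\ddot\zeta=0$ outside $S$ and $\Pi\dot\zeta\ne0$ on $S$. Its *defect* is

$$D=\max_S\ |\langle\ddot\zeta,X(\zeta)\rangle|\,/\,|\Pi\dot\zeta|^2.$$

Making a curve geodesic by prescribing the normal derivative of the metric is a classical device. What we need is to do it without disturbing the gradient and the Hessian.

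**Proposition 3.1.** Let $\zeta$ be a steered arc of defect $D<1$. There is a function $u$, defined near the arc and zero near its ends, with the following property. For every $\eta\in(D,1)$ and every neighborhood $U$ of $\zeta(S)$, there is a smooth $\tilde u$, compactly supported in $U\setminus\{0\}$ and equal to $u$ near the arc, such that the metric

$$\gamma=I+\tilde u\,\Pi \tag{6}$$

satisfies:

(i) $\zeta$ is a geodesic of unit speed;

(ii) the gradient of $q$ is $X$, and its norm is $|X|$;

(iii) $|\gamma-I|<\eta$ and $|Hq-A|<\eta$ everywhere, where $Hq$ is the Hessian form for $\gamma$.

**Proof.** Let $n=2\ddot\zeta/|\Pi\dot\zeta|^2$ on $S$ and $n=0$ elsewhere. This is a smooth normal field along $\zeta$. In a tubular neighborhood of the arc, define

$$u(\zeta(t)+w)=\langle n(t),w\rangle,\qquad w\perp\dot\zeta(t).$$

On the arc, $u$ vanishes and its Euclidean gradient is $n$.

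Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\sigma,h>0$, set

$$\tilde u=\chi_0(\sigma\log(|w|/h))\,u,$$

the cutoff being $1$ at $w=0$, and extend by zero. For small $h$, the function $\tilde u$ is smooth, is supported in $U\setminus\{0\}$, and equals $u$ near the arc.

Since $\gamma=I$ on the arc, the geodesic equation there reads

$$\ddot\zeta=\tfrac12|\Pi\dot\zeta|^2\,n,$$

which proves (i). Since $\Pi X=0$, we have $\gamma X=X$, which proves (ii).

The Hessian form is half the Lie derivative of the metric along the gradient. Therefore,

$$Hq=\tfrac12\mathcal L_X\gamma=A+\tfrac12(X\tilde u)\Pi+\tfrac12\tilde u\,\mathcal L_X\Pi. \tag{7}$$

On the support of $\tilde u$, we have $u=O(|w|)$ and $|Xu|\le2D+O(h)$, while the gradient of the cutoff is $O(\sigma/|w|)$. The implied constants do not depend on $\sigma$ or $h$. Consequently,

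$$|\gamma-I|=O(h),\qquad |Hq-A|\le D+O(h+\sigma),$$

and (iii) follows for small $\sigma$ and $h$. □

Notice that the curvature of $\zeta$ may be arbitrarily large. Only the component of $\ddot\zeta$ along $X$ is restricted.

An *$\eta$-tree* is obtained from a single vertex, its root, by finitely many operations of the following kind: add a steered arc of defect less than $\eta$ which starts at a vertex and has no other point in common with the tree, and declare its end a new vertex.

For such a tree, choose the neighborhoods $U$ pairwise disjoint, each one missing the vertices and the other arcs, and add up the perturbations (6). We call the resulting metric a *realization* of the tree. It is smooth and Euclidean outside a compact set, hence complete. It is Euclidean near the vertices, satisfies (ii) and (iii), and makes all the arcs geodesics. Because $u$ depends only on its own arc, we also have the following property.

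**(R)** A realization of a tree and a realization of the same tree, or of an extension of it, coincide near the first tree.

## 4. Construction of Slow Arcs

**4.1. A Potential and an Invariant.** For $a>0$, let $\varphi(z)\in[0,\pi/2)$ be the angle between $X(z)$ and the axis $y=0$, and define the potential $\Psi$:

$$\tan\varphi=\lambda|y|/a,\qquad \Psi(z)=a^\lambda\sin\varphi. \tag{8}$$

It is homogeneous of degree $\lambda$ and positive on $\Omega=\{a>0,\ y\neq0\}$. Put

$$\rho_\lambda=(\lambda-1)/(\lambda+1).$$

We shall show that every step can be steered so as to multiply $\Psi$ by at least $\rho_\lambda^\lambda$, up to an arbitrarily small loss.

The *heading* of a path is the angle between its velocity and $-X$. Let $z_0\in\Omega$, and let $v$ be a unit vector. An *admissible polygon from* $(z_0,v)$ is a unit-speed polygonal path in $\{a>0\}$, starting at $z_0$ and having finitely many corners, such that:

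- its heading is continuous and is initially that of $v$;
- its heading lies in $(0,\pi)$ at all positive times.

If its initial velocity is not $v$, we count the initial point as a corner.

Consider a half-plane bounded by the axis, with coordinates $(a,r)$, $r=|y|$. There, $-X$ has the direction $(-\cos\varphi,-\sin\varphi)$. We use two kinds of lines:

- an *inward line* of angle $\alpha\in(0,\pi)$ has velocity $(-\cos\alpha,-\sin\alpha)$, and heading $\alpha-\varphi$ when $\varphi\le\alpha$;
- an *outward line* of angle $\beta\in(0,\pi/2)$ has velocity $(-\cos\beta,\sin\beta)$, and heading $\beta+\varphi$.

An admissible polygon may thus switch from either line to the other at a point where

$$\alpha=\beta+2\varphi. \tag{9}$$

To a line of either kind, with acute angle $\omega$ and meeting the axis at $(b,0)$, $b>0$, we attach the number

$$K=b^\lambda\sin\omega.$$

**Lemma 4.1.** Along the part in $\{a>0\}$ of the outward line of angle $\beta$ from $(b,0)$, the angle $\varphi$ increases from $0$ towards $\pi/2$. Call the point where $\varphi=\beta$ the *target* of the line. The target lies at distance $b\tan\beta/(\lambda+1)$ from the axis, the heading there is $2\beta$, and

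$$\Psi(\text{target})=[\lambda/(\lambda+1)]^\lambda K. \tag{10}$$

On any segment of the line contained in $\Omega$, the minimum of $\Psi$ is attained at an end.

**Proof.** On the line, $r=(b-a)\tan\beta$. With $s=\tan\varphi$, this gives

$$a=\lambda b/(\lambda+s\cot\beta).$$

The first assertions follow, the target being $s=\tan\beta$. Moreover,

$$\frac{d\log\Psi}{d\log s}=\frac1{1+s^2}-\frac{\lambda s\cot\beta}{\lambda+s\cot\beta}$$

is decreasing. So $\log\Psi$ is concave in $\log s$, which proves the last assertion. □

**Lemma 4.2.** Suppose that an inward and an outward line, with acute angles $\alpha$ and $\beta$, meet at a point where (9) holds. Then

$$0\le\log(K_{\rm out}/K_{\rm in})\le\tfrac12\tan^2\varphi\,\cot^2\beta. \tag{11}$$

**Proof.** The case $\varphi=0$ is clear. Otherwise, put

$$P=\tan\varphi\cot\beta,\qquad Q=\tan\varphi\cot\alpha<1.$$

If $a$ is the abscissa of the common point, then

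$$K_{\rm out}=a^\lambda(1+P/\lambda)^\lambda\sin\beta,\qquad K_{\rm in}=a^\lambda(1-Q/\lambda)^\lambda\sin\alpha.$$

By (9),

$$(1+P)\sin\beta=\frac{\sin(\beta+\varphi)}{\cos\varphi}=\frac{\sin(\alpha-\varphi)}{\cos\varphi}=(1-Q)\sin\alpha.$$

Hence

$$\log(K_{\rm out}/K_{\rm in})=\lambda g(1/\lambda)-g(1),\qquad g(s)=\log(1+sP)-\log(1-sQ).$$

Now $\cos\alpha\cos\beta=\frac12[\cos2\varphi+\cos(\alpha+\beta)]\le\cos^2\varphi$, so that

$$\tan\alpha-\tan\beta=\frac{\sin2\varphi}{\cos\alpha\cos\beta}\ge2\tan\varphi.$$

This means that $1/Q-1/P\ge2$. It follows that

$$g''(s)=(1/Q-s)^{-2}-(1/P+s)^{-2}\le0,\qquad 0\le s\le1.$$

Since $g(0)=0$, concavity gives $g(1)\le\lambda g(1/\lambda)\le g'(0)$. Finally,

$$g'(0)-g(1)=[P-\log(1+P)]+[Q+\log(1-Q)]\le P^2/2.\qquad\square$$

**4.2. Slow Polygons.** The next result is the core of the proof.

**Proposition 4.1.** Let $z_0\in\Omega$, $|v|=1$, $T>0$, and $\varepsilon\in(0,1)$. There is an admissible polygon from $(z_0,v)$, of length $T$, whose end $z_1$ satisfies

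$$\Psi(z_1)\ge(1-\varepsilon)\rho_\lambda^\lambda\,\Psi(z_0). \tag{12}$$

If $\langle X(z_0),v\rangle<0$, there is also an admissible polygon from $(z_0,v)$ which satisfies (12) and has terminal heading $\pi/2$.

**Proof.** Write $z_0=(a_0,y_0)$, $r_0=|y_0|$, and $\varphi_0=\varphi(z_0)$. Let $\theta$ be the heading of $v$. Call a point *good* if $\Psi\ge\rho_\lambda^\lambda\Psi(z_0)$ there, and set

$$K_0=(1-1/\lambda)^\lambda\,\Psi(z_0).$$

Then

$$\rho_\lambda^\lambda\Psi(z_0)<K_0<a_0^\lambda/2. \tag{13}$$

By (10), the target of an outward line with $K\ge K_0$ is good.

*Case 1: $\theta\ge\pi/2$.* Let $n_0$ be a unit vector orthogonal to the axis and to $z_0$. Put $\mu=-\cos\theta/|X(z_0)|\ge0$, and follow the ray from $z_0$ with velocity

$$v'=\mu X(z_0)+(\sin\theta)\,n_0.$$

Along it, $a=a_0(1+\mu t)$ and $|y|\ge r_0(1+\lambda\mu t)$, so $\Psi\ge\Psi(z_0)$.

Suppose that $v'=sX$ at some time $t>0$. Comparing the components along the axis and along $y_0$ gives $\mu=s(1+\mu t)=s(1+\lambda\mu t)$. This forces $s=0$, which is impossible. The ray is therefore admissible.

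In the remaining cases, $\theta<\pi/2$. We shall exhibit a one-parameter family of admissible polygons, all satisfying (12), along which the length and the terminal heading vary continuously. The family starts with length $0$ and heading $\theta$. It reaches a polygon of length greater than $T$ and terminal heading greater than $\pi/2$. Both assertions then follow from the intermediate-value theorem.

Work in the half-plane of $z_0$, and take the inward line through $z_0$ of angle $\alpha=\varphi_0+\theta$. Since $\cot\alpha\le\cot\varphi_0$, it meets the axis at the abscissa

$$a_0-r_0\cot\alpha\ge(1-1/\lambda)a_0>0. \tag{14}$$

On the way, $\varphi$ decreases strictly from $\varphi_0$ to $0$.

Put $\psi_1=\min(\varphi_0,\alpha/3)$. For $\psi\in[0,\psi_1]$ such that $\beta=\alpha-2\psi<\pi/2$, define a polygon $\mathscr P_\psi$ as follows. Follow the inward line until $\varphi=\psi$, switch to the outward line of angle $\beta$, and stop at its target. The target does not precede the switching point, because

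$$\beta\ge\alpha/3\ge\psi.$$

Segments of length zero are omitted. By (9), $\mathscr P_\psi$ is admissible. The polygon $\mathscr P_{\psi_1}$ is a single segment: it is outward if $\psi_1=\varphi_0$, and inward if $\psi_1=\alpha/3$. (If both hold, it is the point $z_0$.)

*Case 2: $\theta<\pi/2\le\alpha$.* Here $\psi$ ranges over $(\psi_0,\psi_1]$, where $\psi_0=(\alpha-\pi/2)/2$. This interval is nonempty, since $\psi_0<\varphi_0/2$ and $\psi_0<\alpha/3$.

On the inward line, $a\ge a_0$. Each outward line therefore has $b\ge a_0$ and $\beta\ge\pi/6$, so that $K\ge a_0^\lambda/2$. By (13), its target is good.

All points of $\mathscr P_{\psi_1}$ are also good. If it is outward, this follows from Lemma 4.1. If it is inward, it follows from $a\ge a_0$, $\varphi\ge\pi/6$, and (13).

The required family consists of the initial pieces of $\mathscr P_{\psi_1}$, followed by the polygons $\mathscr P_\psi$ as $\psi$ decreases to $\psi_0$. In this limit $\beta\to\pi/2$. By Lemma 4.1, the length tends to infinity and the terminal heading tends to $\pi$.

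*Case 3: $\alpha<\pi/2$.* By (14) and $\sin\alpha\ge\sin\varphi_0$, the inward line has $K\ge K_0$. By the first inequality in (11), the end of $\mathscr P_\psi$ is good for every $\psi\in[0,\psi_1]$.

Again, all points of $\mathscr P_{\psi_1}$ are good. If it is outward, use Lemma 4.1. If it is inward, $a$ and $\varphi$ decrease along it, so $\Psi$ is smallest at its end. We begin the family with the initial pieces of $\mathscr P_{\psi_1}$, followed by the polygons $\mathscr P_\psi$ as $\psi$ decreases to $0$.

To obtain longer polygons, choose $\bar\beta\in(\max(\alpha,\pi/4),\pi/2)$ such that

$$[(1-\varepsilon)K_0]^{1/\lambda}\tan\bar\beta>(\lambda+1)T. \tag{15}$$

For an integer $n\ge1$ and $0\le\psi\le(\bar\beta-\alpha)/(2n)$, define a zigzag $\mathscr Z_\psi$ in three stages.

1. Follow the inward line to the axis.
2. Repeat $n$ times: leave the axis along the outward line with the angle of arrival, switch inward by (9) when $\varphi=\psi$, and return to the axis.
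3. Leave the axis once more with the angle of arrival, and stop at the target.

Each repetition increases the angle by $2\psi$, so all the angles lie in $[\alpha,\bar\beta]$. The zigzag is admissible, and $\mathscr Z_0=\mathscr P_0$.

A switch on the axis preserves $K$. By the second inequality in (11), the other $n$ switches together decrease $\log K$ by at most

$$\tfrac n2\tan^2(\pi/(4n))\cot^2\alpha,$$

which tends to $0$ as $n\to\infty$. Fix $n$ so large that the last line has $K\ge(1-\varepsilon)K_0$ for all the values of $\psi$ considered. Then every $\mathscr Z_\psi$ satisfies (12).

For the largest $\psi$, the last line has angle $\bar\beta$, so the terminal heading is $2\bar\beta>\pi/2$. Since $b\ge K^{1/\lambda}$, Lemma 4.1 and (15) show that the last segment is longer than $T$. These zigzags complete the family. □

**Remark 4.1.** The quantity $K$ is Clairaut's integral for the metric $da^2+a^{2\lambda}d\vartheta^2$. The zigzags imitate the geodesics of this negatively curved surface by small oscillations in Euclidean space.

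**4.3. Rounding the Corners.** We now turn the polygons into arcs of a tree. Both steps of the proof use $d\ge3$.

**Proposition 4.2.** Let $z_0\in\Omega$ be a vertex of an $\eta$-tree, and let $\varepsilon\in(0,1)$ and $T>0$. Let $v$ be a unit vector different from the directions in which the arcs of the tree leave $z_0$. Then the tree can be extended, as an $\eta$-tree, by an arc of length $T$ which starts at $z_0$ with velocity $v$ and ends at a point $z_1\in\Omega$ satisfying (12). Its terminal velocity is parallel neither to $X(z_1)$ nor to $z_1$.

If $\langle X(z_0),v\rangle<0$, we may require, instead of prescribing the length, that the terminal velocity be orthogonal to $X(z_1)$.

**Proof.** Take the polygon $z:[0,L]\to\mathbb R^d$ given by Proposition 4.1 with $\varepsilon/2$ in place of $\varepsilon$. Let $0\le t_1<\dots<t_n<L$ be its corner times, if any. Prolong its last segment to the time $L+\sigma$, with $\sigma\in(0,L)$ so small that the polygon remains admissible and all corners precede $L-\sigma$.

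*Step 1: Smoothing.* At the $i$th corner, the incoming and outgoing velocities $v_i^-$ and $v_i^+$ are unit vectors with the same component along $X$. Since $\dim X^\perp\ge2$, there is a skew-symmetric matrix $J_i$ such that

$$J_iX(z(t_i))=0,\qquad \exp(J_i)v_i^-=v_i^+.$$

Let $B\ge0$ be a smooth function with support in $[1,2]$ and integral $1$. For small $h>0$, solve

$$\ddot\zeta=\sum_i\frac1hB\Big(\frac{t-t_i}h\Big)\,\Pi(\zeta)J_i\Pi(\zeta)\,\dot\zeta,\qquad \zeta(0)=z_0,\quad\dot\zeta(0)=v. \tag{16}$$

The matrix on the right is skew-symmetric, and its range lies in $X(\zeta)^\perp$. Hence

$$|\dot\zeta|=1,\qquad\langle\ddot\zeta,X(\zeta)\rangle=0. \tag{17}$$

On $[t_i,t_i+2h]$, the point $\zeta$ moves by at most $2h$, and $\Pi J_i\Pi=J_i$ at $z(t_i)$. Rescale time by $h$ on these intervals, and apply continuous dependence to the corners in succession. As $h\to0$, we find that:

- $\zeta\to z$ uniformly on $[0,L+\sigma]$;
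- $\dot\zeta-\dot z\to0$ uniformly outside these intervals;
- on the $i$th interval, $\dot\zeta$ approaches uniformly the set $\{\exp(sJ_i)v_i^-\mid 0\le s\le1\}$, whose elements have the same heading at $z(t_i)$.

The heading of $z$ stays away from $0$ and $\pi$ on $[t_1,L+\sigma]$. This is true also when $t_1=0$, since no corner is possible at heading $0$ or $\pi$. Before the first corner, $\zeta=z$. Thus, for small $h$, we have $\Pi\dot\zeta\ne0$ on $(0,L+\sigma]$. Moreover, $\zeta$ is straight near $0$ and on $[L-\sigma,L+\sigma]$.

*Step 2: General position.* The arcs of the tree are straight near $z_0$. By the assumption on $v$, there is $t_0\in(0,L-\sigma)$ such that $\zeta$ is straight on $[0,t_0]$ and $\zeta((0,t_0])$ misses the tree.

Let $\chi$ be smooth, equal to $0$ on $[0,t_0]$, strictly increasing on $[t_0,L-\sigma]$, and equal to $1$ afterwards. For $w\in\mathbb R^d$, put $\zeta_w=\zeta+\chi w$. Exclude the vectors $w$ of the forms

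$$-\frac{\zeta(t)-\zeta(t')}{\chi(t)-\chi(t')}\quad(\chi(t)\ne\chi(t')),\qquad\frac{z'-\zeta(t)}{\chi(t)}\quad(t>t_0,\ z'\text{ on the tree}).$$

Exclude also those for which the line carrying the last segment of $\zeta_w$ contains the origin. The excluded vectors form finitely many smooth images of sets of dimension at most two, hence a null set.

For any other $w$, the curve $\zeta_w$ meets the tree only at its start. It is injective, because two distinct times with the same value of $\chi$ belong to the same straight piece.

Parametrize $\zeta_w$ by arclength. As $w\to0$, it tends to $\zeta$ in the $\mathscr C^2$ sense. By (17), its defect on the piece corresponding to $[t_0,L-\sigma]$ tends to $0$.

If the length is prescribed, stop the curve at length $T=L$. Otherwise, observe that $q$ is strictly convex on the last segment of $z$, with its minimum at time $L$. For small $h$ and $w$, it has a nearby minimum in the interior of the last segment of $\zeta_w$, and we stop there. In both cases, the end lies on the last straight piece and is as close to $z(L)$ as we wish. Choosing first $h$ and then $w$ small enough gives all the assertions. □

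## 5. Optimality of Steepest Descent

We now build a problem in response to the selections of the method, in the manner of the resisting oracles of Nemirovski and Yudin (Ref. 3). Here the objective is fixed and only the metric is adapted.

**Theorem 5.1.** Let $d\ge3$, $0<m<M$, $N\ge1$, $\varepsilon\in(0,1)$, and $i\in\{1,2,3\}$. For every geodesic method, there is a problem on which

$$e_i(x^k)\ge(1-\varepsilon)\rho^{\ell_k}e_i(x^0)\ge(1-\varepsilon)\rho^{k}e_i(x^0) \tag{18}$$

for every $k\le N$ such that the method does not retrace in its first $k$ steps.

In this problem, $C=\mathbb R^d$ and $f$ is a quadratic form with two distinct eigenvalues. The metric is Euclidean outside a compact set and satisfies $|\gamma-I|<\varepsilon$.

**Proof.** Choose $m<m'<M'<M$ and $\varepsilon'\in(0,1)$ such that, with $\lambda=M'/m'$,

$$[(1-\varepsilon')^{1/\lambda}\rho_\lambda/\rho]^N\ge1-\varepsilon/2. \tag{19}$$

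Let $f=m'q$. Choose $\eta\in(0,\varepsilon)$ such that

$$m'\,\frac{1-\eta}{1+\eta}\ge m,\qquad m'\,\frac{\lambda+\eta}{1-\eta}\le M,\qquad\Big(\frac{1-\eta}{1+\eta}\Big)^{1/2}\ge1-\frac\varepsilon2.$$

By Proposition 3.1(iii), $f$ satisfies (2) for every realization of every $\eta$-tree. Its minimizer is the origin.

Put $E_1=m'|X|$, $E_2=f^{1/2}$, and $E_3=|z|$. In every realization, $e_1=E_1$, $e_2=E_2$, and

$$(1-\eta)^{1/2}E_3\le e_3\le(1+\eta)^{1/2}E_3.$$

On $\Omega$, the quotient $E_i/\Psi^{1/\lambda}$ is a continuous function of $\varphi$ alone. It is bounded below by a positive multiple of

$$(1+\lambda^{-2}\tan^2\varphi)^{1/2}(\sin\varphi)^{-1/\lambda},$$

which tends to infinity at both ends of $(0,\pi/2)$. We may therefore choose $x^0\in\Omega$ minimizing this quotient. Then, in every realization,

$$e_i(z)/e_i(x^0)\ge(1-\varepsilon/2)\,[\Psi(z)/\Psi(x^0)]^{1/\lambda},\qquad z\in\Omega. \tag{20}$$

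Start with the tree $\mathscr T_0=\{x^0\}$. Suppose that $\mathscr T_k$ is an $\eta$-tree with vertices in $\Omega$ and that, in each of its realizations, the first $k$ steps of the method follow its arcs. By locality and (R), the next selection is the same in all these realizations. If it retraces, or if $k=N$, stop.

Otherwise, apply Proposition 4.2, with $\varepsilon'$, to the selected vertex, direction, and instruction. This gives $\mathscr T_{k+1}$. In any realization of $\mathscr T_{k+1}$, locality and (R) show, step by step, that the first $k+1$ selections are unchanged. The new arc is a geodesic with the selected initial velocity. For instruction (a), it has the prescribed length. For instruction (b), the derivative of $f$ along it vanishes at its end. Since $f$ is strictly convex on the whole geodesic, this end is the result of the exact search. The induction is complete.

Take any realization of the final tree. By (12), its vertices satisfy

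$$\Psi(x^k)\ge[(1-\varepsilon')\rho_\lambda^\lambda]^{\ell_k}\,\Psi(x^0). \tag{21}$$

Combining (19), (20), and (21) gives (18). □

**Theorem 5.2.** Let $d\ge3$, $0<m<M$, and $N\ge1$. Define

$$V_i(N)=\inf\ \sup\ \min_{k\le N}\ e_i(x^k)/e_i(x^0),$$

where the infimum is over the geodesic methods which never retrace and the supremum is over the problems of dimension $d$. Then

$$V_1(N)=\rho^N,\qquad\rho^N\le V_i(N)\le\kappa\rho^N\quad(i=2,3).$$

In particular, $V_i(N)^{1/N}\to\rho$ for all three measures of error.

**Proof.** The lower bounds follow from Theorem 5.1. For the upper bounds, use steepest descent with the coefficient $2/(M+m)$. Only finitely many directions are forbidden at each step, so retracing is avoided by an arbitrarily small rotation of the step. Now apply (5) and (4). □

For several classical methods, the proviso on retracing in Theorem 5.1 is automatically fulfilled.

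**Corollary 5.1.** Inequality (18) holds for all $k\le N$ if the geodesic method always moves from its latest iterate and is of one of the following types:

(a) all searches are exact, along arbitrary descent directions;

(b) the prescribed step is $-\alpha_k\nabla f(x^k)+\beta_ks^k$, where $s^k$ is the parallel translate of the preceding step, $s^0=0$, and $\alpha_k\ne0$;

(c) the prescribed step is a nonzero multiple of the Newton step.

**Proof.** In the tree constructed above, the only arc at the latest vertex $x^k$, $k\ge1$, is the incoming one. Retracing thus requires a step parallel to its terminal velocity $v$.

In case (a), $v$ is orthogonal to the gradient, and a descent direction is not. In case (b), $s^k$ is parallel to $v$, and the gradient is not, by Proposition 4.2. In case (c), the metric is Euclidean near $x^k$, so the Newton step is $-x^k$. This is not parallel to $v$, again by Proposition 4.2. □

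Type (a) includes the conjugate gradient, BFGS, and Davidon–Fletcher–Powell methods along geodesics, with exact searches. Type (b) includes heavy-ball momentum and all stepsize rules based on past information, in particular the schedules of Ref. 6.

**Remark 5.1.** *Constrained Form.* The problems of Theorem 5.1 can be written as the equality constrained problems of Refs. 1 and 2, with the metric induced by the ambient space. We may take $\eta<1/2$, so that $\gamma-I/4$ is a Riemannian metric. By Nash's theorem (Ref. 16), every smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Let $G$ be such an embedding of $(\mathbb R^d,\gamma-I/4)$.

The constraint map $c(\xi,\xi')=\xi'-G(2\xi)$ has a Jacobian of full rank. The map $z\mapsto(z/2,G(z))$ is an isometry of $(\mathbb R^d,\gamma)$ onto $c^{-1}(0)$, and the objective becomes $f(2\xi)$.

In the reduced coordinates $\xi$, this problem is an ordinary quadratic, which Newton's method solves in one step. A method along geodesics and its counterpart in reduced coordinates can therefore behave very differently.

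**Remark 5.2.** *Local Convergence.* The problem depends on $N$, and its curvature, though bounded, is not controlled. Theorem 5.1 is thus compatible with superlinear convergence on each fixed problem, and with acceleration under curvature bounds. It shows that, for the methods covered, the onset of these effects cannot be bounded in terms of $m$, $M$, and $d$.

**Remark 5.3.** *Convex Objectives.* Suppose that only $0\le Hf\le M\gamma$ is assumed. Apply Theorem 5.1 with $i=2$ and $m=M/(2N+1)$, so that $\rho^{2N}>\exp(-2)>1/8$. By (4), every geodesic method which never retraces has a problem on which

$$\min_{k\le N}f(x^k)-f^*\ge\frac{M\operatorname{dist}(x^0,x^*)^2}{16(2N+1)}.$$

## 6. Steps Executed with a Tolerance

In practice, geodesics are followed only approximately (Ref. 2, Section 5). We model this by allowing a requested step $p$ to be replaced by a step $\tilde p$ with $\|\tilde p-p\|\le\tau$. However small $\tau>0$ may be, the hard problem can then be chosen before the method.

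**Theorem 6.1.** Let $d\ge3$, $0<m<M$, $N\ge1$, $\varepsilon\in(0,1)$, $i\in\{1,2,3\}$, and $R,\tau>0$. There are a problem with $\|\nabla f(x^0)\|=1$ and finite sets $W_0=\{x^0\},W_1,\dots,W_N$ such that:

(i) for every $\ell<N$, $x\in W_\ell$, and $p\in T_x$ with $\|p\|\le R$, there is $\tilde p\in T_x$ with $\|\tilde p-p\|\le\tau$ and $\exp_x\tilde p\in W_{\ell+1}$;

(ii) every $x\in W_\ell$ satisfies $e_i(x)\ge(1-\varepsilon)\rho^\ell e_i(x^0)$.

**Proof.** Choose $f$, $\eta$, $\varepsilon'$, and $x^0$ as in the proof of Theorem 5.1. By homogeneity, we may scale $x^0$ so that $\|\nabla f(x^0)\|=1$.

Suppose that an $\eta$-tree has been built up to generation $\ell$, and let $W_\ell$ be the set of its vertices of that generation. For each $x\in W_\ell$, choose finitely many nonzero vectors such that every $p$ with $|p|\le R$ lies within $\tau$ of one of them. We may take their directions pairwise distinct, and not opposite to the terminal velocity of the incoming arc.

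Apply Proposition 4.2 to these vectors one after another, prescribing their lengths. The new vertices form $W_{\ell+1}$.

After $N$ rounds, take a realization of the resulting finite tree. It is Euclidean at the vertices, so (i) holds. Assertion (ii) follows from (19)–(21). □

Suppose that all steps have length at most $R$ and are rounded as in (i). Then every point reached by a chain of $\ell\le N$ steps satisfies (ii), however the steps were selected. The rule may be randomized, may retrace, may use inverse exponential maps, and may even know the whole problem.

All trial points of a line search have the same generation, so the bound counts only the outer iterations. In this model, it applies in particular to the quasi-Newton method with Armijo's rule of Ref. 2, Section 4.5.

The bound is again sharp. By Proposition 2.1, steepest descent with the same tolerance guarantees

$$\|\nabla f(x^N)\|\le\rho^N+M\tau/(1-\rho).$$

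## 7. Conclusions

The ratio $(M-m)/(M+m)$ entered minimization on manifolds as an estimate for its simplest method. We have shown that, in dimension at least three, it is the best ratio that a deterministic, local, nonretracing method along geodesics can guarantee from the Hessian bounds alone. For the gradient norm, the result is exact at every iteration count. With bounded steps and any positive adversarial tolerance, the bound holds for all rules of selection.

We have not determined the exact worst case for methods which, in exact arithmetic, retrace arcs, randomize, or use inverse exponential maps. Dimension two is not covered, since the velocity can then no longer be rotated continuously about the gradient. Our construction also controls neither the sign nor the size of the curvature, and it would be interesting to know whether (3) persists on Hadamard manifolds.
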